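\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=0.75in]{geometry}

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\C{\mathcal{C}}
\def\H{\mathcal{H}}
\def\Q{\mathcal{Q}}
\def\one{\mathbf{1}}
\DeclareMathOperator{\Risk}{Risk}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{Near-Minimax Bipartite Experiments for Matching Markets\\ with Unobserved Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Marketplace experiments can be biased because treated and control buyers compete for the same goods. The usual remedy is to randomize clusters of the buyer--seller graph. Its guarantees rest on exposure models that a matching market need not obey, since one booking can displace a chain of buyers of any length. In this work, we drop the exposure model. We study markets of any size that clear by first-come first-served, stable, or maximum-weight matching, with arbitrary unobserved preferences and with known edge weights that bound the trade between each buyer and seller. For every weighted bipartite graph, we determine the minimax error of estimating the total treatment effect up to a logarithmic factor. We first show that displacement is conserved, so that the two-hop cut of Brennan, Mirrokni and Pouget-Abadie gives the worst-case bias of a cluster design up to a constant. We then prove that no design or estimator improves on the best clustering by more than a logarithm of the error. This holds even for experimenters who randomize each request--seller pair separately and observe the entire matching. In particular, the effect is consistently estimable over this class if and only if the graph can be cut into clusters of vanishing volume by removing a vanishing share of its weight. A recursive sparsest-cut rule chooses both the clusters and their number. We conclude with sharp rates for expanders, block models and grids.
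\end{abstract}

\section{Introduction}

A treatment that makes some buyers book more often leaves less inventory for the others. A comparison of treated and control buyers may therefore report a gain that would vanish if everyone were treated \cite{blake,johari}. Platforms respond to this \emph{interference} with cluster randomization \cite{holtz}, two-sided randomization \cite{johari,masoero}, and bias-corrected estimators \cite{bright}.

Brennan, Mirrokni and Pouget-Abadie \cite{brennan} formalized the cluster approach for \emph{one-sided bipartite experiments}, in which buyers are randomized and sellers transmit the interference. They assumed that a buyer's outcome is a linear or Lipschitz function of an average of the treatments two hops away. Among balanced clusterings, the worst-case bias of the difference in means is then minimized by a cut objective $\H(\C)$. They found by simulation that this design also works in a booking market with no explicit exposure mapping, and they left open how many clusters to use.

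An exposure model, however, is an incomplete description of a market. A buyer who loses her first choice takes her second, which displaces another buyer, and so on. It is also unclear from such a model why one should cluster at all. On any graph of bounded degree, two-hop interference allows unit-level randomization and inverse propensity weighting to reach error $O(N^{-1/2})$, however poorly the graph clusters. We therefore ask what the best possible experiment is when the outcomes come from the market itself.

We answer this question on every graph, up to a logarithm. We consider matching markets with unobserved preferences, in which the edge weights bound the trade of each buyer--seller pair. A parameter $\sigma\le 1/2$ bounds how far the fully treated and fully controlled outcomes lie from a forecast, and $\sigma=1/2$ imposes no restriction. Let $R^*$ be the minimax root mean squared error over all designs and all estimators, and let $\Q(\C)$ be the sum of the squared cluster volumes. Our main result, Theorem~\ref{thm:main}, states that
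\[
\frac{\Phi}{840\log(e\sigma/\Phi)}\;\le\;R^*\;\le\;8\Phi,
\qquad\text{where}\qquad
\Phi=\min_{\C}\Big\{\H(\C)+\sigma\sqrt{\Q(\C)}\Big\}.
\]
The upper bound is attained by cluster randomization with a difference in means. The lower bound covers buyer-side, seller-side, two-sided and switchback designs, and estimators that see who was matched to what. Thus, in the worst case over preferences, a graph that cannot be clustered cannot be experimented on accurately by any of these methods.

\subsection{Related work}

Most theory for cluster designs assumes an exposure mapping \cite{aronow,ugander} or a bound on the influence of each unit. Besides \cite{brennan}, Rolnick et al.\ \cite{rolnick} derive a cut objective for bipartite graphs. Viviano et al.\ \cite{viviano} balance a cut against squared cluster sizes, and Thiyageswaran et al.\ \cite{thiya} add homophily to the trade-off. These works fix the estimator. Our criterion $\Phi$ has the same general form as that of \cite{viviano}. What is new is that it applies to market mechanisms, and that it bounds the error of every estimator from below.

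Other work optimizes the estimator as well. Delarue and Lobel \cite{delarue} treat static linear estimators under Bernoulli designs. Leung \cite{leung} and Faridani and Niehaus \cite{faridani} obtain optimal rates within classes of procedures under spatially decaying interference. Kandiros, Harshaw and S\"avje \cite{kandiros} and Karwa and Airoldi \cite{karwa} study the minimax risk over all designs and estimators, assuming neighborhood interference or a correctly specified exposure mapping. The bounds of \cite{kandiros} for the total effect are polynomially far apart on some graphs. Their model and ours are not nested, because displacement is not confined to neighborhoods.

The marketplace literature models the mechanism directly. The papers \cite{johari,li} relate the bias of given designs to whether demand or supply is scarce. Johari and Murthy \cite{murthy} compare buyer-side and seller-side Bernoulli designs under first-come first-served booking with general preferences. Bias can also be reduced with resources that we do not grant the experimenter: known match values \cite{bright}, auxiliary price perturbations \cite{wager}, or a partition of budgets between the arms \cite{liu}. We know of no earlier result that determines the minimax error of a matching market on a general graph.

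Our proofs borrow several ideas. Comparing two matchings along alternating paths is classical \cite{roth}, and Wang \cite{wang} uses it to design comparisons of two fixed matching plans. That a sparse expander pools inventory is known from process flexibility \cite{jordan,chou} and from graphical balanced allocation \cite{peres}. Recursive sparsest cuts are analyzed in \cite{kannan}. The lower bound uses Le Cam's method with two priors \cite{tsybakov}, as does \cite{kandiros}.

\section{Models and estimators}

\subsection{The market model}

There are $N$ \emph{buyers} (the experimental units) and $M$ \emph{sellers} (the interference units). A market has a finite set of \emph{requests}, each owned by a buyer, and a finite set of \emph{items}, each owned by a seller and carrying a fixed price in $[0,1]$. An assignment $z$ gives each request--seller pair a status $z_{rs}\in\{-1,1\}$. The preferences of request $r$ are an arbitrary function of its own row $(z_{rs})_s$. Requests and items are matched one-to-one by one of three rules.
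\begin{enumerate}
\item \emph{First-come first-served.} Each request strictly ranks a set of acceptable items. Requests arrive in a fixed order, and each takes its best remaining acceptable item, if there is one.
\item \emph{Stable matching.} Requests rank items as above, and each item has a fixed strict priority order over requests. Some stable matching is selected: it uses only acceptable pairs, and there is no acceptable pair whose members are each unmatched or prefer each other to their partners.
\item \emph{Maximum-weight matching.} Each request has a real value for each item. The matching of largest total value is selected, and we assume that it is unique.
\end{enumerate}
The first rule is the second with a common priority order. It is also a case of the third: with $n$ items, give the $j$th request distinct values in $(n+1)^{-j}\{1,\dots,n\}$ for its acceptable items and negative values for the rest. Our upper bounds cover all three rules and our lower bounds use only the first. Every result therefore holds for each rule separately.

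The market has a scale $m>0$. The outcome $Y_i(z)$ is the total price of the items that buyer $i$ obtains, divided by $m$. With unit prices it counts bookings. We write $Y_S=\sum_{i\in S}Y_i$. The estimand is the total treatment effect $\tau=Y_{[N]}(\one)-Y_{[N]}(-\one)$.

\subsection{The bipartite graph}

The experimenter knows weights $w_{is}\ge0$ that sum to one. The volumes $v_i=\sum_s w_{is}$ and $u_s=\sum_i w_{is}$ are positive. We write $v(S)=\sum_{i\in S}v_i$ and $w(S,s)=\sum_{i\in S}w_{is}$.

\begin{definition}[Markets on a graph]
For $0<\sigma\le1/2$, the class $\mathcal M(w,\sigma)$ consists of all markets, of any scale $m$, such that:
\begin{enumerate}
\item[(A1)] under every assignment, buyer $i$ obtains at most $mw_{is}$ items of seller $s$;
\item[(A2)] $|Y_i(\one)-v_i/2|\le\sigma v_i$ and $|Y_i(-\one)-v_i/2|\le\sigma v_i$ for every $i$.
\end{enumerate}
\end{definition}

For example, (A1) holds if at most $mw_{is}$ requests of buyer $i$ would ever consider seller $s$. In (A2), $v_i/2$ serves as a forecast, and $\sigma$ accounts for both the forecast error and the size of the effect. When $\sigma=1/2$, (A2) follows from (A1).

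As in \cite{brennan}, we fold the graph onto the buyers by setting
\[
c_{ij}=\sum_s\frac{w_{is}w_{js}}{u_s},\qquad c(A,B)=\sum_{i\in A}\sum_{j\in B}c_{ij}.
\]
The matrix $c$ is symmetric with row sums $v_i$. For a partition $\C$ of the buyers, define
\[
\H(\C)=\sum_{P\in\C}c(P,P^c),\qquad \Q(\C)=\sum_{P\in\C}v(P)^2 .
\]
When all $v_i$ are equal, $\H$ is the objective of \cite{brennan} divided by $N$. For $K$ clusters of equal volume, $\Q=1/K$.

\subsection{Estimators}

The \emph{layout} of a market is everything except the preferences: the scale, the requests and items, their owners, the prices, and the clearing rule with its arrival order or priorities. A \emph{procedure} knows $w$, $\sigma$ and the layout. It draws $z$ from any distribution, observes $z$ and the resulting matching, and returns any estimate $\tilde\tau$. The minimax error is
\[
R^*=R^*(w,\sigma)=\inf_{\text{procedures}}\ \sup_{\mathcal M(w,\sigma)}\big(\E(\tilde\tau-\tau)^2\big)^{1/2}.
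\]
Reporting zero shows that $R^*\le2\sigma$.

The procedures that we recommend use far less. They are \emph{one-sided}: buyer $i$ receives a sign $Z_i$, which is applied to all her requests and all sellers. They report
\[
\widehat\tau=2\sum_i Z_i\big(Y_i(\mathbf Z)-v_i/2\big).
\]
This is the difference in means, with each arm normalized by its expected volume $1/2$ and with the forecast subtracted.

\section{Experimental design}

\begin{definition}[Cluster-randomized design]
The design $\mathcal D(\C)$ draws an independent uniform sign for each cluster of $\C$ and gives it to every buyer in the cluster. We write $\Risk(\C)$ for the supremum over $\mathcal M(w,\sigma)$ of the root mean squared error of $\widehat\tau$ under this design.
\end{definition}

All proofs are in Appendix~\ref{app:proofs}.

\subsection{The objective $\H(\C)$ controls the bias without an exposure model}

Displacement can travel any distance, but it cannot multiply. A chain that changes the outcome of a set of buyers must enter that set through an item, and no two chains enter through the same item.

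\begin{lemma}[Conservation]\label{lem:conserve}
Consider a market satisfying (A1). If $z$ and $z'$ agree on all requests of the buyers in $S$, then
\[
|Y_S(z)-Y_S(z')|\le4\,c(S,S^c).
\]
Consequently, for every one-sided assignment $\mathbf Z$ with treated set $S$,
\begin{equation}\label{eq:pathwise}
\Big|\widehat\tau-\tau-\sum_iZ_ia_i\Big|\le16\,c(S,S^c),
\qquad\text{where } a_i=Y_i(\one)+Y_i(-\one)-v_i .
\end{equation}
\end{lemma}

This determines the worst-case performance of every clustering up to constants.

\begin{theorem}\label{thm:upper}
For every partition $\C$, under the design $\mathcal D(\C)$,
\[
\tfrac14\H(\C)\le\sup_{\mathcal M(w,\sigma)}\big|\E\widehat\tau-\tau\big|\le4\H(\C)
\]
and
\[
\max\Big\{\tfrac14\H(\C),\,2\sigma\sqrt{\Q(\C)}\Big\}\le\Risk(\C)\le8\H(\C)+2\sigma\sqrt{\Q(\C)} .
\]
\end{theorem}

\textbf{An interpretation of the bias.} The worst-case bias does not shrink with $\sigma$. A cut that is small compared with the market may still be large compared with the effect being measured.

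\textbf{Random markets.} The bound $4\H(\C)$ on the bias also holds for random markets, drawn independently of the assignment, in which (A1) holds only in expectation. This includes the model of Li et al.\ \cite{li}, in which each customer applies to at most one listing and each listing accepts a random applicant.

\subsection{Choosing the clusters and their number}

The \emph{sparsity} of a split of a cluster into nonempty parts $A$ and $B$ is $c(A,B)/(v(A)v(B))$.

\begin{definition}[Recursive splitting]\label{def:alg}
Fix $\alpha\ge1$ and start from the partition $\C_0=\{[N]\}$. At step $t$, find for each non-singleton cluster a split whose sparsity is at most $\alpha$ times the minimum for that cluster. Let $\lambda_t$ be the smallest sparsity found, with $\lambda_t=\infty$ if all clusters are singletons. If
\[
\lambda_t\sqrt{\Q(\C_t)}\ge\sigma,
\]
stop and return $\widehat\C=\C_t$. Otherwise perform a split of sparsity $\lambda_t$ to obtain $\C_{t+1}$. Also return
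\[
L=\max_t\ \min\Big\{\lambda_t\Q(\C_t),\ \sigma\sqrt{\Q(\C_t)}\Big\},
\]
where the maximum includes the final step.
\end{definition}

Exact sparsest cuts give $\alpha=1$. Arora, Lee and Naor \cite{aln} approximate the sparsest cut with arbitrary demands within $\alpha=O(\sqrt{\log N}\log\log N)$ in polynomial time, and with their algorithm the whole rule runs in polynomial time.

\begin{lemma}\label{lem:split}
Recursive splitting satisfies $0<L\le\sigma$, $\ \sigma\sqrt{\Q(\widehat\C)}\le L$, and $\H(\widehat\C)\le2L\log(e\sigma/L)$.
\end{lemma}

\section{Optimality among all designs and estimators}

So far, $L$ only records the difficulty that one algorithm had in cutting the graph. We now show that this difficulty obstructs every experiment.

\begin{definition}[Cohesive partition]
A partition is $\lambda$-cohesive if every split of each of its clusters has sparsity at least $\lambda$.
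\end{definition}

\begin{theorem}\label{thm:lower}
If $\C$ is $\lambda$-cohesive, then
\[
R^*(w,\sigma)\ge\frac1{70}\min\Big\{\lambda\Q(\C),\ \sigma\sqrt{\Q(\C)}\Big\}.
\]
The bound holds already for first-come first-served markets with unit prices in which each request considers at most two sellers.
\end{theorem}

\textbf{A market interpretation of the lower bound.} Suppose that the treatment creates extra demand, and that other requests take the better of the items remaining at two sellers. Inside a cohesive cluster, these choices spread the extra demand evenly, wherever the experimenter placed it. Each cluster then transmits a single number about the assignment, namely how much of its inventory has been used. Later in the season, sales stop. Either the remaining requests did not want to buy, in which case the extra demand was a real gain, or the acceptable items ran out, in which case it only displaced later sales. The experimenter sees the same kind of matching in both cases, and has one noisy number per cluster with which to tell them apart.

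Theorem~\ref{thm:lower} applies to every partition that recursive splitting visits. Together with Section~3, this gives our main result.

\begin{theorem}\label{thm:main}
For every weighted bipartite graph $w$ and every $0<\sigma\le1/2$, the following hold.
\begin{enumerate}
\item[(a)] With $\Phi=\min_\C\{\H(\C)+\sigma\sqrt{\Q(\C)}\}$,
\[
\frac{\Phi}{840\log(e\sigma/\Phi)}\le R^*\le8\Phi .
\]
\item[(b)] The output of recursive splitting satisfies
\[
\frac{L}{70\alpha}\le R^*\le\Risk(\widehat\C)\le18L\log(e\sigma/L).
\]
In particular, $\Risk(\widehat\C)\le1260\,\alpha R^*\log(2e\sigma/R^*)$.
\end{enumerate}
\end{theorem}

The logarithm depends on the accuracy and not on the size of the graph, so we obtain an exact criterion for consistency.

\begin{corollary}\label{cor:consistent}
Along any sequence of graphs and values of $\sigma$, we have $R^*=o(\sigma)$ if and only if there are partitions with $\H(\C)=o(\sigma)$ and $\max_{P\in\C}v(P)\to0$.
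\end{corollary}

\textbf{Scope of the results.} The lower bound is a worst case over preferences, and it uses thick markets, with $m$ large relative to the graph. It does not rule out better performance under a parametric choice model, or for an experimenter who observes preferences or can change prices or inventory. The upper bound needs (A1) to hold during the experiment, which historical trade alone does not guarantee. We have not optimized the constants, and we do not determine $R^*$ up to a constant factor on every graph.

\section{Examples}

\subsection{Sharp rates on three families of graphs}

An ordinary graph defines a bipartite graph with a buyer for each vertex, a seller for each edge, and equal weights on all incidences. We also consider a deterministic block model. Buyers and sellers are each divided into $K$ equal blocks, and $v_i=1/N$. Each buyer spreads a share $1-p$ of her weight evenly over the sellers of her block, and a share $p$ evenly over all sellers.

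\begin{proposition}\label{prop:rates}
\begin{enumerate}
\item[(a)] If every split of $[N]$ has sparsity at least $\lambda$, then $R^*\ge\min\{\lambda,\sigma\}/70$. In particular, $R^*\asymp\sigma$ on any family of regular expanders of fixed degree.
\item[(b)] In the block model, $R^*\asymp\min\{\sigma,\ p+\sigma/\sqrt K\}$.
\item[(c)] On the $d$-dimensional torus with side $n\ge3$ and $N=n^d$ buyers, if $\sigma\ge1/n$ then
\[
R^*\asymp(\sigma^2/N)^{1/(d+2)},
\]
with constants depending on $d$. A design with $\Theta\big((N\sigma^d)^{2/(d+2)}\big)$ boxes as clusters attains this rate.
\end{enumerate}
\end{proposition}

Part (a) separates markets from exposure models. On a bounded-degree expander, a two-hop exposure model permits error $O(N^{-1/2})$. In a matching market on the same graph, no experiment improves on reporting zero by more than a constant factor.

\subsection{The limits of clustering}

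The logarithm in Theorem~\ref{thm:main} cannot be removed, and it matters that clusters may have unequal sizes.

\begin{proposition}\label{prop:limits}
Let $\sigma=1/2$.
\begin{enumerate}
\item[(a)] On the $d$-dimensional hypercube with $d\ge2$, we have $R^*\asymp1/d$, while $\Phi$ and $\min_\C\Risk(\C)$ are $\Omega((\log d)/d)$.
\item[(b)] There are graphs with equal buyer volumes on which $\min_\C\Risk(\C)=O(N^{-1/2})$, while $\Risk(\C)=\Omega(N^{-1/3})$ for every partition into clusters of equal size.
\end{enumerate}
\end{proposition}

\appendix
\section{Proofs}\label{app:proofs}

We first prove three lemmas needed for the lower bound, and then the results of the paper in order.

\subsection{Useful lemmas}

For the first two lemmas, fix a set $P$ of buyers and let $\mu=v(P)$. Assume that $0<\lambda\mu\le1/2$ and that $c(A,P\setminus A)\ge\lambda v(A)v(P\setminus A)$ for all $A\subseteq P$. Consider only the sellers with $b_s:=w(P,s)>0$, and define
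\[
k_{ss'}=\sum_{i\in P}\frac{w_{is}w_{is'}}{v_i}.
\]
The matrix $k$ is symmetric with row sums $b_s$, and $\sum_sb_s=\mu$. We extend $b$ and $k$ to sets by summation.

\begin{lemma}[Cohesion passes to the sellers]\label{lem:sellers}
Every set $J$ of sellers satisfies $k(J,J^c)\ge\frac\lambda3\,b(J)b(J^c)$.
\end{lemma}

\begin{proof}
For $i\in P$ let $f_i=\sum_{s\in J}w_{is}/v_i$, and let $A=\{i\in P:f_i>1/2\}$. Put
\[
E=\sum_{i\in P}v_i\min\{f_i,1-f_i\}=\sum_{s\in J}w(P\setminus A,s)+\sum_{s\notin J}w(A,s).
\]
The first expression gives $k(J,J^c)=\sum_{i\in P}v_if_i(1-f_i)\ge E/2$. The second gives $|b(J)-v(A)|\le E$, and also
\[
c(A,P\setminus A)=\sum_s\frac{w(A,s)\,w(P\setminus A,s)}{u_s}\le E .
\]
Since $x(\mu-x)$ is $\mu$-Lipschitz on $[0,\mu]$,
\[
b(J)b(J^c)\le v(A)v(P\setminus A)+\mu E\le\Big(\frac1\lambda+\mu\Big)E\le\frac{3E}{2\lambda}\le\frac3\lambda\,k(J,J^c).\qedhere
\]
\end{proof}

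We now define the \emph{pooling process} on $P$. Seller $s$ has an infinite \emph{shelf} of items, and the $j$th item has \emph{level} $j/b_s$. All requests prefer lower levels, with ties broken by seller index. A \emph{stream of rate $\rho>0$} consists of requests arriving at times $1/\rho,2/\rho,\dots$; simultaneous arrivals are served in a fixed order. Let $\theta=\lambda\mu/4$. Each buyer $i\in P$ owns the following streams, omitting those of rate zero.
\begin{itemize}
\item For each ordered pair $(s,s')$, a \emph{flexible} stream of rate $w_{is}w_{is'}/v_i$. These requests accept all items on shelves $s$ and $s'$, whatever the assignment.
\item For each $s$, a \emph{responsive} stream of rate $\theta w_{is}$. Such a request $r$ is \emph{active} if $z_{rs}=1$, and it then accepts all items on shelf $s$. Otherwise it accepts nothing.
\end{itemize}
Let $n_s(t)$ be the number of items sold from shelf $s$ by time $t$.

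\begin{lemma}[Pooling]\label{lem:pool}
There is a constant $C$, depending only on $w$, $P$ and $\lambda$, such that for every assignment, time $t$ and seller $s$,
\[
\Big|n_s(t)-\frac{b_s}{\mu}\sum_{s'}n_{s'}(t)\Big|\le C .
\]
\end{lemma}

\begin{proof}
Let $y_s(t)=n_s(t)/b_s-\sum_{s'}n_{s'}(t)/\mu$, so that $\sum_sb_sy_s=0$. We show that $\Psi(t)=\sum_sb_sy_s(t)^2$ is bounded. Implied constants depend only on $w$, $P$ and $\lambda$.

Fix a window $(t,t+\Delta]$ with $\Delta\ge1$. Write $y=y(t)$, and let $\delta_s=O(\Delta)$ be the sales from shelf $s$ in the window. A weighted sum of squared deviations is smallest about the mean, so
\begin{equation}\label{eq:psi}
\Psi(t+\Delta)\le\sum_sb_s(y_s+\delta_s/b_s)^2=\Psi(t)+2\sum_s\delta_sy_s+O(\Delta^2).
\end{equation}

Throughout the window, the next item on shelf $s$ has level $n_s(t)/b_s+O(\Delta)$. Hence a flexible request for $(s,s')$ buys from a shelf whose value of $y$ is at most $\min\{y_s,y_{s'}\}+O(\Delta)$. A stream of rate $\rho$ has $\rho\Delta+O(1)$ arrivals in the window. An active responsive request at $s$ contributes at most $y_s^+$ to $\sum_s\delta_sy_s$. Setting $D=\sum_sb_sy_s^+=\frac12\sum_sb_s|y_s|$, we obtain
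\begin{equation}\label{eq:drift}
\sum_s\delta_sy_s\le\Delta\sum_{s,s'}k_{ss'}\min\{y_s,y_{s'}\}+\Delta\theta D+C_1\|y\|_\infty+O(\Delta^2),
\end{equation}
where $C_1>0$ does not depend on $\Delta$.

Let $J_x=\{s:y_s>x\}$. Using $\sum_sb_sy_s=0$, Lemma~\ref{lem:sellers}, and then Jensen's inequality,
\begin{align*}
-\sum_{s,s'}k_{ss'}\min\{y_s,y_{s'}\}
&=\frac12\sum_{s,s'}k_{ss'}|y_s-y_{s'}|=\int k(J_x,J_x^c)\,dx\\
&\ge\frac\lambda3\int b(J_x)b(J_x^c)\,dx=\frac\lambda6\sum_{s,s'}b_sb_{s'}|y_s-y_{s'}|
\ge\frac{\lambda\mu}{6}\sum_sb_s|y_s|=\frac{\lambda\mu}3D .
\end{align*}
The first two terms of \eqref{eq:drift} therefore sum to at most $-\Delta\lambda\mu D/12$. Since $D\ge\frac12(\min_sb_s)\|y\|_\infty$, we can fix a constant $\Delta$ for which this is at most $-2C_1\|y\|_\infty$. Then \eqref{eq:psi} becomes
\[
\Psi(t+\Delta)\le\Psi(t)-2C_1\|y(t)\|_\infty+O(1).
\]
So $\Psi$ increases by at most a constant over any window, and it decreases whenever it exceeds a constant. As $\Psi(0)=0$, it is bounded at all multiples of $\Delta$. Each $y_s$ moves by $O(1)$ within a window, which proves the lemma.
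\end{proof}

\begin{lemma}[Small shifts are hard to detect]\label{lem:shift}
Let $\xi$ have independent coordinates with density $2\cos^2(\pi x)$ on $[-\frac12,\frac12]$. For every fixed vector $h$, the laws of $\xi$ and $\xi-h$ are at total variation distance at most $\pi\|h\|_2$.
\end{lemma}

\begin{proof}
The square root $\varphi$ of the density, extended by zero, is absolutely continuous with $\int\varphi'^2=\pi^2$. By Cauchy--Schwarz, $\int(\varphi(x+h_j)-\varphi(x))^2dx\le\pi^2h_j^2$. The squared Hellinger distance $\int(\sqrt p-\sqrt q)^2$ is subadditive over independent coordinates, and its square root bounds the total variation distance \cite[Section~2.4]{tsybakov}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:conserve}}

Let $\mathsf M$ and $\mathsf M'$ be the matchings under $z$ and $z'$. Let $F$ consist of the edges of $\mathsf M\triangle\mathsf M'$ whose request belongs to a buyer in $S$. The components of $F$ are alternating paths and cycles.

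We split $m(Y_S(z)-Y_S(z'))$ among these components. An item of degree two in $F$ is bought by $S$ in both matchings, so its price cancels. Cycles thus contribute zero, and a path contributes only through those endpoints that are items. If both endpoints are items, the path has even length, and the two prices enter with opposite signs. Each path therefore contributes at most one in absolute value.

Call an item \emph{contested} if it goes to $S$ in one matching and to $S^c$ in the other. We claim that every path has a contested endpoint. Suppose that a path with vertices $x_0,\dots,x_l$ and edges $e_1,\dots,e_l$ has none. Then each endpoint is unmatched in the matching that does not contain its path edge. Moreover, every request on the path has the same preferences under $z$ and $z'$.
\begin{itemize}
\item Under stable matching, which includes first-come first-served, say that $e_1\in\mathsf M$. The vertex $x_0$ is unmatched in $\mathsf M'$ and $e_1$ does not block $\mathsf M'$, so $e_2$ exists and $x_1$ prefers it to $e_1$. Since $e_2$ does not block $\mathsf M$, the edge $e_3$ exists and $x_2$ prefers it to $e_2$. Continuing in this way, we find an edge $e_{l+1}$, which is a contradiction.
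\item Under maximum-weight matching, exchanging the edges along the path turns each of $\mathsf M$ and $\mathsf M'$ into another matching. By uniqueness, the $\mathsf M$-edges of the path have strictly larger total value than the $\mathsf M'$-edges, and also the reverse. This is a contradiction.
\end{itemize}

So there are at most as many paths as contested items. By (A1), at most $m\min\{w(S,s),w(S^c,s)\}$ items of seller $s$ go to $S$ in $\mathsf M$ and to $S^c$ in $\mathsf M'$. The same holds with the matchings exchanged. Since $\min\{a,b\}\le2ab/(a+b)$,
\[
|Y_S(z)-Y_S(z')|\le2\sum_s\min\{w(S,s),w(S^c,s)\}\le4\,c(S,S^c).
\]

For \eqref{eq:pathwise}, checking the two values of $Z_i$ gives
\[
2Z_i\big(Y_i(Z_i\one)-v_i/2\big)=Y_i(\one)-Y_i(-\one)+Z_ia_i .
\]
Summing over $i$ and subtracting from $\widehat\tau$,
\[
\widehat\tau-\tau-\sum_iZ_ia_i=2\big(Y_S(\mathbf Z)-Y_S(\one)\big)-2\big(Y_{S^c}(\mathbf Z)-Y_{S^c}(-\one)\big).
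\]
We finish by applying the first part to $S$ and to $S^c$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

Under $\mathcal D(\C)$, the treated set satisfies $c(S,S^c)\le\H(\C)/2$ always, and $\E\,c(S,S^c)=\H(\C)/4$. By (A2), $|a_i|\le2\sigma v_i$. Hence $\sum_iZ_ia_i$ has mean zero and variance at most $4\sigma^2\Q(\C)$. Both upper bounds now follow from \eqref{eq:pathwise}.

In a random market where (A1) holds in expectation, the expected number of contested items obeys the same bound as before, because the expectation of a minimum is at most the minimum of the expectations. This proves the remark on random markets.

For the lower bounds we use unit prices and let $m\to\infty$. A \emph{private pair} for $(i,s)$ is a request of $i$ and an item of $s$ such that the request always accepts exactly this item and no other request accepts it.

First, give each $(i,s)$ exactly $\lfloor m(\frac12+\sigma)w_{is}\rfloor$ private pairs. For large $m$ this market is in the class. It has $\tau=0$ and $\widehat\tau=2\sigma\sum_iZ_iv_i+o(1)$, so $\Risk(\C)\ge2\sigma\sqrt{\Q(\C)}$.

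Second, give each $(i,s)$ exactly $\lfloor mw_{is}/4\rfloor$ private pairs. For each triple $(i,j,s)$, add $\lfloor mw_{is}w_{js}/(4u_s)\rfloor$ items of seller $s$. Each of these items has two requests that accept nothing else. The earlier one belongs to $j$ and accepts the item only if it is treated at $s$. The later one belongs to $i$ and always accepts it. Buyer $i$ obtains at most $3mw_{is}/4$ items of $s$, and
\[
Y_i(\mathbf Z)=\frac{v_i}2+\frac18\sum_jc_{ij}(Z_i-Z_j)+o(1).
\]
Up to scaling and rounding, this is an instance of the linear exposure model of \cite{brennan}. For large $m$ the market is in the class, $\tau=o(1)$, and
\[
\E\widehat\tau=\frac14\sum_{i,j}c_{ij}\big(1-\E Z_iZ_j\big)+o(1)=\frac14\H(\C)+o(1).
\]
This gives the lower bound on the bias, and hence on the risk. \qed

\subsection{Proof of Lemma~\ref{lem:split}}

Write $\Q_t=\Q(\C_t)\le1$, and let $t_*$ be the final step. Clearly $L\le\sigma$. At step $t_*$, the stopping rule shows that the minimum in the definition of $L$ equals $\sigma\sqrt{\Q_{t_*}}$. Hence $L\ge\sigma\sqrt{\Q_{t_*}}>0$. At every earlier step the minimum equals $\lambda_t\Q_t$, so
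\[
\lambda_t\le g(\Q_t),\qquad\text{where } g(x)=\min\{L/x,\ \sigma/\sqrt x\}.
\]
Splitting a cluster into $A$ and $B$ raises $\H$ by $2c(A,B)$ and lowers $\Q$ by $2v(A)v(B)$. Since $\H(\C_0)=0$ and $g$ is decreasing,
\[
\H(\widehat\C)=\sum_{t<t_*}\lambda_t(\Q_t-\Q_{t+1})
\le\int_0^{L^2/\sigma^2}\frac{\sigma}{\sqrt x}\,dx+\int_{L^2/\sigma^2}^1\frac Lx\,dx
=2L+2L\log(\sigma/L).\quad\qed
\]

\subsection{Proof of Theorem~\ref{thm:lower}}

Write $\Q=\Q(\C)$. We may assume that $\lambda>0$. After decreasing $\lambda$ if necessary, we may also assume that $\lambda\sqrt\Q\le\sigma$, and it then suffices to prove $R^*\ge\lambda\Q/70$. Each cluster $P$ has volume $\mu_P\le\sqrt\Q$, so $\lambda\mu_P\le\sigma\le1/2$. Lemma~\ref{lem:pool} thus applies to it, with $\theta_P=\lambda\mu_P/4\le1/8$.

We build two priors on markets with the same layout and let $m\to\infty$. Error terms may depend on $w$, $\C$, $\lambda$ and $\sigma$. They are uniform in the assignment and in the draws from the priors.

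\textbf{Step 1: the layout.} All prices are one. For each cluster $P$ and each seller with $b_{Ps}=w(P,s)>0$, there is a separate shelf $(P,s)$ of $\lceil mb_{Ps}\rceil$ items, used only by buyers in $P$. Requests arrive in two phases.

The first phase lasts for time $m/8$, during which each cluster runs its pooling process. Let $\eta_P(z)$ be the number of active responsive requests in $P$, divided by $m\mu_P$. Then
\begin{equation}\label{eq:eta}
0\le\eta_P(z)\le\theta_P/8=\lambda\mu_P/32\le1/64 .
\end{equation}
The number of flexible requests in $P$ is $m\mu_P/8+O(1)$. By Lemma~\ref{lem:pool}, this phase sells exactly the first
\begin{equation}\label{eq:phase1}
n_{Ps}(z)=mb_{Ps}\big(\tfrac18+\eta_P(z)\big)+O(1)
\end{equation}
items of shelf $(P,s)$. In particular no shelf runs out, so the finite shelves behave like infinite ones.

The second phase lasts for time $2m/3$. For each $i\in P$ and each $s$, buyer $i$ has a stream of rate $w_{is}$. These requests consider only shelf $(P,s)$, prefer lower levels, and ignore the assignment. We call the requests directed at a shelf, in order of arrival, its \emph{queue}. The queue has length $\frac23mb_{Ps}+O(1)$. Its first $q$ members include $qw_{is}/b_{Ps}+O(1)$ requests of buyer $i\in P$.

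\textbf{Step 2: the two priors.} For each cluster, draw $\xi_P$ as in Lemma~\ref{lem:shift} and set $T_P=\frac38+\sigma\xi_P\in[\frac18,\frac58]$. For each shelf, draw $U_{Ps}$ uniformly from $\{1,\dots,\lceil\sqrt m\rceil\}$. All draws are independent. Put
\[
\kappa_{Ps}=\lfloor mb_{Ps}T_P\rfloor+U_{Ps}.
\]
The priors differ only in what the second-phase requests accept.
\begin{itemize}
\item In a \emph{demand-limited} market, the first $\kappa_{Ps}$ requests in the queue accept every item on the shelf. The others accept nothing.
\item In a \emph{supply-limited} market, every request in the queue accepts exactly the first $\lfloor mb_{Ps}/8\rfloor+\kappa_{Ps}$ items on the shelf.
\end{itemize}
In both cases, the requests served in the second phase are the first $q_{Ps}$ of the queue, and they take the next $q_{Ps}$ items in order. By \eqref{eq:phase1},
\begin{equation}\label{eq:q}
q_{Ps}=\begin{cases}
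\lfloor mb_{Ps}T_P\rfloor+U_{Ps}&\text{if demand-limited},\\[2pt]
\lfloor mb_{Ps}(T_P-\eta_P(z))\rfloor+U_{Ps}+O(1)&\text{if supply-limited},
\end{cases}
\end{equation}
where the $O(1)$ term does not depend on $U$. To justify \eqref{eq:q}, note that for large $m$ both values are positive because $\frac18>\frac1{64}$. They are smaller than the queue length because $\frac58<\frac23$. The shelf is not exhausted because $\frac18+\frac1{64}+\frac58<1$.

\textbf{Step 3: the markets belong to the class.} The number of requests of buyer $i\in P$ that consider seller $s$ is at most
\[
mw_{is}\big(\tfrac28+\tfrac{\theta_P}8+\tfrac23\big)\le mw_{is},
\]
which gives (A1). We have $\eta_P(-\one)=0$ and $\eta_P(\one)=\theta_P/8+o(1)$. Adding the flexible, responsive and second-phase purchases of buyer $i\in P$ gives
\[
Y_i(-\one)=v_i\big(\tfrac18+T_P\big)+o(1),\qquad
Y_i(\one)=Y_i(-\one)+o(1)+\begin{cases}v_i\theta_P/8&\text{if demand-limited},\\0&\text{if supply-limited}.\end{cases}
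\]
Since $|\frac18+T_P-\frac12|\le\sigma/2$ and $\theta_P/8\le\sigma/32$, condition (A2) holds for large $m$. Summing over buyers, $\tau=o(1)$ in every supply-limited market. In every demand-limited market, $\tau=\tau_0+o(1)$, where
\[
\tau_0=\sum_P\mu_P\theta_P/8=\lambda\Q/32 .
\]

\textbf{Step 4: the priors are nearly indistinguishable.} Fix a procedure. The layout is the same under both priors, so the assignment has the same law under both and is independent of $(\xi,U)$. Condition on $z$. The first phase is then deterministic and identical under the two priors. The entire matching is therefore the same function of $(z,q)$ under both, and it suffices to compare the laws of $q$.

Given $T$, the $O(1)$ term in \eqref{eq:q} translates a uniform law on a box of side $\lceil\sqrt m\rceil$ by a bounded vector. Removing it changes the law of $q$ by $O(m^{-1/2})$ in total variation. After its removal, the two laws of $q$ are the images of the laws of $T$ and of $T-\eta(z)$ under the same randomized map. By Lemma~\ref{lem:shift} and \eqref{eq:eta}, their distance is at most
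\[
\frac{\pi\|\eta(z)\|_2}{\sigma}\le\frac{\pi\lambda\sqrt\Q}{32\sigma}\le\frac\pi{32}.
\]
For large $m$, the laws $\P_{\rm dem}$ and $\P_{\rm sup}$ of everything that the procedure sees, including its own random choices, are thus within total variation distance $1/10$.

\textbf{Step 5: conclusion.} Every real $x$ satisfies $(x-\tau_0)^2+x^2\ge\tau_0^2/2$. Integrating against the minimum of the two laws,
\[
\E_{\rm dem}(\tilde\tau-\tau_0)^2+\E_{\rm sup}\tilde\tau^2\ge\frac9{10}\cdot\frac{\tau_0^2}2 .
\]
By Step 3, some market in the class has root mean squared error at least $\sqrt{0.9}\,\tau_0/2-o(1)$. For large $m$, this exceeds $\lambda\Q/70$. \qed

\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:consistent}}

We begin with (b). Each $\C_t$ is $(\lambda_t/\alpha)$-cohesive, and a partition into singletons is $\lambda$-cohesive for every $\lambda$. Applying Theorem~\ref{thm:lower} at the step that attains $L$ gives $R^*\ge L/(70\alpha)$. Theorem~\ref{thm:upper} and Lemma~\ref{lem:split} give
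\[
\Risk(\widehat\C)\le16L\log(e\sigma/L)+2L\le18L\log(e\sigma/L).
\]
If $L\ge R^*$, the last claim of (b) follows from $L\le70\alpha R^*$. If $L<R^*$, it follows because $x\log(2e\sigma/x)$ is increasing on $(0,2\sigma]$.

In (a), the upper bound is Theorem~\ref{thm:upper}. For the lower bound, run recursive splitting with $\alpha=1$, and put $x=L/\sigma$ and $\phi=\Phi/\sigma$. Both lie in $(0,1]$, since the partition $\{[N]\}$ shows that $\Phi\le\sigma$. By Lemma~\ref{lem:split},
\[
\phi\le3x\log(e/x).
\]
As $\sqrt x\log(e/x)\le5/4$ on $(0,1]$, this implies $x\ge\phi^2/15$, and hence $\log(e/x)\le4\log(e/\phi)$. Therefore
\[
\Phi\le12L\log(e\sigma/\Phi)\le840R^*\log(e\sigma/\Phi).
\]

By (a), $R^*/\sigma\to0$ if and only if $\Phi/\sigma\to0$. The corollary follows because $\max_Pv(P)^2\le\Q(\C)\le\max_Pv(P)$. \qed

\subsection{Proof of Proposition~\ref{prop:rates}}

For a $k$-regular graph on $N$ vertices, the associated bipartite graph has $c(A,B)=|E(A,B)|/(2kN)$ for disjoint $A$ and $B$, where $E(A,B)$ is the set of edges between them.

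(a) Apply Theorem~\ref{thm:lower} to the partition $\{[N]\}$, which has $\Q=1$. On regular expanders of fixed degree, the formula above bounds $\lambda$ away from zero. The matching upper bound is $R^*\le2\sigma$.

(b) Let $p'=1-(1-p)^2\in[p,2p]$. Composing the buyer-to-seller and seller-to-buyer steps gives
\[
c_{ij}=v_iv_j\big(p'+(1-p')K\,\one\{i,j\text{ in the same block}\}\big).
\]
The partition into blocks has $\H\le2p$ and $\Q=1/K$. With $R^*\le2\sigma$, this gives the upper bound. Part (a) gives $R^*\ge\min\{p,\sigma\}/70$, which suffices when $p>1/2$. When $p\le1/2$, the blocks are $(K/4)$-cohesive, so we also have $R^*\ge\sigma/(140\sqrt K)$.

(c) For an integer $1\le\ell\le n$, partition the torus into boxes whose sides have between $\ell$ and $2\ell$ vertices. Then $\H=O(1/\ell)$ and $\Q\asymp\ell^d/N$. Within a box, join each pair of vertices by the path that corrects one coordinate at a time. Each edge lies on $O(\ell^{d+1})$ of these paths, so any split of the box has $|E(A,B)|=\Omega(|A||B|/\ell^{d+1})$. The partition is thus $\lambda$-cohesive with $\lambda\asymp N/\ell^{d+1}$. Theorems~\ref{thm:upper} and~\ref{thm:lower} give
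\[
\min\big\{1/\ell,\ \sigma\sqrt{\ell^d/N}\big\}\lesssim R^*\le\Risk(\C)\lesssim1/\ell+\sigma\sqrt{\ell^d/N}.
\]
Take $\ell=\lfloor(N/\sigma^2)^{1/(d+2)}\rfloor$, which lies in $[1,n]$ because $1/n\le\sigma\le1/2$. \qed

\subsection{Proof of Proposition~\ref{prop:limits}}

(a) The edge-isoperimetric inequality \cite{harper} states that $|E(S,S^c)|\ge|S|\log_2(2^d/|S|)$ for every nonempty $S\subseteq\{0,1\}^d$. Hence
\[
c(S,S^c)\ge\frac{v(S)\log_2(1/v(S))}{2d}\ge\frac{v(S)v(S^c)}{2d},
\]
and Proposition~\ref{prop:rates}(a) gives $R^*\ge1/(140d)$. Summing the first inequality over clusters and using Jensen's inequality gives $\H(\C)\ge\log_2(1/\Q(\C))/(2d)$. So every partition has either $\sqrt{\Q(\C)}\ge d^{-1/2}$ or $\H(\C)\ge(\log_2d)/(2d)$. With Theorem~\ref{thm:upper}, this proves the bounds on $\Phi$ and $\Risk(\C)$.

For the upper bound on $R^*$, choose a uniformly random pair $\{j,j'\}$ of coordinates and set $Z_x=(-1)^{x_j+x_{j'}}$. The treated set has $c(S,S^c)=1/(2d)$. The sum $\sum_xZ_xa_x$ is a Fourier coefficient of the function $x\mapsto2^da_x$, which is bounded by one. By Parseval's identity, its mean square over the choice of pair is at most $1/\binom d2\le4/d^2$. Then \eqref{eq:pathwise} gives $R^*\le10/d$.

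(b) Take $N=k^3$ buyers of equal volume. Form $k$ groups of $k$ buyers, and give each group a single seller. Give each remaining buyer her own seller. The partition into connected components has $\H=0$ and $\Q\le2k^{-3}$, so its risk is $O(N^{-1/2})$.

Now take $K$ clusters of equal size. If $K\le2k^2$, then $\sqrt\Q\ge1/(\sqrt2\,k)$. Otherwise each cluster contains at most half of any group. Each group then contributes at least half of its volume $k^{-2}$ to $\H$, so $\H\ge1/(2k)$. In both cases, Theorem~\ref{thm:upper} gives $\Risk(\C)=\Omega(1/k)=\Omega(N^{-1/3})$. \qed

\end{document}
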